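\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\mn}{\mathbb M_n}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fv}{\mathfrak V}
\newcommand{\cc}{\mathbf c}
\newcommand{\hm}{\widehat\mu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\DT}{DT}

\title{Random matrices that satisfy a polynomial equation}
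\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We choose a complex $n$-by-$n$ matrix from the set $\{X:p_n(X)=0\}$, using the
weight $e^{-n\tr X^*X}$ times Hausdorff measure. Suppose that the zeros of
$p_n$ stay bounded and have limiting distribution $\mu$, and that the degree of
$p_n$ tends to infinity and either divides $n$ or is $o(n)$. We prove that the
matrices converge in $*$-moments to the Dykema--Haagerup operator
$\DT(\hm,1)$, where $\hm$ is the partial balayage of $\mu$ to density $1/\pi$.
The eigenvalues therefore give the Brown measure of the limit if and only if
$\mu$ has density at most $1/\pi$. In particular, a random nilpotent matrix
converges to a circular operator, which answers a question of McCarthy. For the
equation $X^k=0$ with $k\le n$, the expected $*$-moments are within $O(1/k)$ of
the circular ones, this order cannot be improved, and the norm tends to $2$
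when $k\to\infty$.
\end{abstract}

\section{Introduction}

\subsection{Overview}

The basic non-Hermitian random matrix is Ginibre's matrix $G_n$, whose entries
are independent complex Gaussians of variance $1/n$ \cite{gi65}. As
$n\to\infty$ its eigenvalues fill the unit disk uniformly, and its $*$-moments
converge to those of Voiculescu's circular operator. McCarthy \cite{mc23}
proposed a way to impose algebraic relations on this model: keep the Gaussian
weight, and replace Lebesgue measure by Hausdorff measure on the set of
solutions. For commuting Hermitian tuples he found the limiting distribution of
the eigenvalues. In that case the eigenvalues determine the tuple up to unitary
equivalence.

How far can a description by eigenvalues be carried when the relations do not
force normality? The extreme case is the relation $X^n=0$, for which every
eigenvalue is $0$. McCarthy asked whether a random nilpotent matrix converges in
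$*$-moments to a circular operator \cite[Question 1.13]{mc23}. The simplest
nilpotent model does not. A strictly upper triangular matrix with independent
Gaussian entries converges to a quasinilpotent operator of norm $\sqrt e$, and
one has to add a diagonal that is uniform on the disk to get a circular limit
\cite{dh01,dh04}.

We shall show that the answer to McCarthy's question is nevertheless yes, and
that it is one case of a general law. Impose an equation $p(X)=0$ of large
degree, with bounded zeros, that forces the eigenvalues to have distribution
$\mu$. The matrix then behaves as if $\mu$ had been spread out until its density
was at most $1/\pi$. This spreading is the operation of partial balayage, known
from Hele-Shaw flow and quadrature domains. One consequence is a lower bound:
however tightly the eigenvalues are packed, the spectrum of the limiting
operator has area at least $\pi$.

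\subsection{What is a random solution of $p(X)=0$?}

Write $\mn$ for the complex $n$-by-$n$ matrices, $\|X\|_F$ for the Frobenius
norm and $\|X\|$ for the operator norm. Let $\tau_n=\frac1n\tr$, and let
$\|X\|_a=(\tau_n|X|^a)^{1/a}$, so that $\|X\|_2=\|X\|_F/\sqrt n$. By an
algebraic set we always mean the common zero set of holomorphic polynomials in
the matrix entries. Dimensions are complex unless we say otherwise.

\begin{definition}[\cite{mc23}]\label{defg}
Let $V$ be an algebraic set of dimension $D\ge1$ in $\mn$, or in the space
$\mn^d$ of $d$-tuples. Let $dX$ be Hausdorff measure of real dimension $2D$ on
$V$, and put
\[
Z(V)=\Big(\frac n\pi\Big)^{D}\int_V e^{-n\|X\|_F^2}\,dX .
\]
A \emph{Gaussian element of $V$} is a random variable whose distribution is
proportional to $e^{-n\|X\|_F^2}dX$.
\end{definition}

Only the components of top dimension carry mass. A Gaussian element of $\mn$ is
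$G_n$. If $V$ is a cone, then changing the constant $n$ in the exponent only
rescales the matrix. Our main example is
\[
\fv_n(p)=\{X\in\mn: p(X)=0\},
\]
where $p$ is a monic polynomial of degree $k$ with $2\le k\le n$. If $k=n$,
then almost every element of $\fv_n(p)$ has characteristic polynomial $p$, so we
are choosing a matrix with prescribed eigenvalues.

A \emph{word} $w$ is a monomial in the variables and their adjoints. We say
that $X_n$ converges in $*$-moments to an element $x$ of a von Neumann algebra
with trace $\tau$ if $\tau_nw(X_n)\to\tau w(x)$ for every word $w$. Our almost
sure statements hold for any joint distribution of the sequence $(X_n)$.

\subsection{Earlier work and open questions}

We do not know of an earlier limit theorem for these ensembles. The following
work is closest to ours, or supplies ideas that we use.

\begin{enumerate}
\item The limits are the DT-operators of Dykema and Haagerup \cite{dh04}. In
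their model, as in the usual way of conditioning $G_n$ on its eigenvalues, the
entries above the diagonal are independent Gaussians. Hausdorff measure adds a
Jacobian, which we compute in the way that \cite{mc23} does for commuting tuples.

\item \'Sniady \cite{sn02} showed that a small Gaussian perturbation moves the
eigenvalues of a matrix to the Brown measure of its limit, using the fact that
such a perturbation tends to increase the determinant. In \cite{sn03} he bounded
free entropy in terms of Brown measure. Both ideas lie behind Section
\ref{seclim}.

\item Klartag \cite{kl17} bounded from below the Gaussian measure of a tube
around a complex analytic set. To do so, he wrote the Gaussian measure as a
mixture of Gaussians centered on the set. Theorem \ref{thmcone}(i) and
Proposition \ref{prcomp} are comparisons of a similar kind, for the particular
measure in Definition \ref{defg}.

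\item Partial balayage is developed in \cite{gs94}; see \cite{gr16} for its
history. It is the scaling limit of the divisible sandpile \cite{lp10}. Related
free boundary problems occur for random normal matrices \cite{ef05}, where the
free boundary encloses the eigenvalues. Here the eigenvalues are fixed in
advance, and the free boundary is seen in the $*$-moments.
\end{enumerate}

We do not settle the following.

\begin{question}
If $X_n$ is a Gaussian nilpotent matrix, does the norm of every polynomial in
$X_n$ and $X_n^*$ converge to its value at a circular operator?
\end{question}

\begin{question}
What is the limit of a Gaussian element of $\fv_n(p)$ for a general fixed
polynomial $p$?
\end{question}

\section{Main results}

\subsection{Main results: nilpotent case}

Let $\cc$ be a circular operator with $\tau(\cc^*\cc)=1$. The case $k_n=n$ of
our first theorem answers McCarthy's question.

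\begin{theorem}\label{thmnil}
Let $2\le k_n\le n$, and let $X_n$ be a Gaussian element of
$\{X\in\mn:X^{k_n}=0\}$.
\begin{enumerate}
\item[(i)] For every word $w$ there is a constant $C_w$ such that
\[
|\E\,\tau_nw(X_n)-\tau w(\cc)|\le \frac{C_w}{k_n}.
\]
For $w(x)=x^*x$ the left-hand side is at least $1/k_n$.
\item[(ii)] If $k_n\to\infty$, then almost surely $X_n$ converges in
$*$-moments to $\cc$, and $\|X_n\|\to2$.
\end{enumerate}
\end{theorem}

Part (i) comes from a result about arbitrary cones. It gives a lower bound on
the codimension of any homogeneous holomorphic relations that change an expected
$*$-moment by a fixed amount: the codimension must be of order $n^2$.

\begin{theorem}\label{thmcone}
Let $V\subseteq\mn^d$ be an algebraic cone of positive dimension and of
codimension $c$. Let $X$ be a Gaussian element of $V$, and let $G$ be a
$d$-tuple of independent copies of $G_n$.
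\begin{enumerate}
\item[(i)] If $f:\mn^d\to\R$ is convex and grows at most exponentially, then
$\E f(X)\le\E f(G)$.
\item[(ii)] For every word $w$ we have
$|\E\,\tau_nw(X)-\E\,\tau_nw(G)|\le C_{w,d}\,c/n^2$, with a constant that
depends only on $w$ and $d$.
\item[(iii)] $\frac1n\E\|X\|_F^2=d-c/n^2$.
\end{enumerate}
\end{theorem}

\subsection{Main results: general case}

Let $m$ be area measure on $\C$ divided by $\pi$, let $m_E$ be its restriction
to a set $E$, and let $\D$ be the unit disk. For a measure $\nu$ put
$L_\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta)$. For a probability measure $\nu$ put
\[
I(\nu)=\iint\Big(\frac{|z|^2+|\zeta|^2}2-\log|z-\zeta|\Big)\,d\nu(z)\,d\nu(\zeta)-\frac34 .
\]
Let $\mu$ be a compactly supported probability measure. Its \emph{partial
balayage} is the unique compactly supported probability measure $\hm$ such that
\begin{enumerate}
\item[(B1)] $\hm\le m$;
\item[(B2)] $L_{\hm}\ge L_\mu$ on $\C$, and the open set
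$\Omega=\{L_{\hm}>L_\mu\}$ is bounded;
\item[(B3)] $\hm=m$ on $\Omega$.
\end{enumerate}

We consider monic polynomials $p_n$, of degree $k_n$, that satisfy the following.
\begin{enumerate}
\item[(H1)] $2\le k_n\le n$ and $k_n\to\infty$.
\item[(H2)] The zeros of all the $p_n$ lie in one disk, and the measures that
put mass $1/k_n$ at each zero of $p_n$, counted with multiplicity, converge
weakly to $\mu$.
\item[(H3)] Either the remainder of $n$ on division by $k_n$ is $o(n)$, or $\mu$
is a point mass.
\end{enumerate}
Condition (H3) holds if $k_n$ divides $n$, or if $k_n=o(n)$. Its only purpose is
to ensure that the eigenvalues have the same limiting distribution as the zeros.

\begin{theorem}\label{thmmain}
Assume (H1)--(H3), and let $X_n$ be a Gaussian element of $\fv_n(p_n)$. Almost
surely the eigenvalue distribution of $X_n$ tends to $\mu$. The matrices $X_n$
converge in $*$-moments, almost surely and in expectation, to a
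$\DT(\hm,1)$-operator. Moreover
\[
\lim_{n\to\infty}\frac1{n^2}\log Z(\fv_n(p_n))=-I(\hm).
\]
\end{theorem}

The definition of a DT-operator is recalled in Subsection \ref{ssgin}.

\begin{corollary}\label{cormain}
Assume (H1)--(H3), and let $x$ be the limit in Theorem \ref{thmmain}.
\begin{enumerate}
\item[(i)] The spectrum of $x$ has area at least $\pi$.
\item[(ii)] The Brown measure of $x$ equals $\mu$ if and only if $\mu\le m$.
\item[(iii)] The operator $x$ has the $*$-moments of $\cc$ if and only if
$L_\mu\le L_{m_\D}$ on $\C$.
\end{enumerate}
\end{corollary}

\begin{example}
Take the equation $X^n=\rho^n I$ with $\rho>0$. Then $\mu$ is uniform on the
circle of radius $\rho$, and $L_\mu(z)=\log\max(|z|,\rho)$. The function
$L_{m_\D}(z)$ equals $(|z|^2-1)/2$ on $\D$ and $\log|z|$ elsewhere. So the limit
is $\cc$ if and only if
\[
\rho\le e^{-1/2}.
\]
If $\rho>e^{-1/2}$, define $a>0$ by $\int_a^{a+1}\log t\,dt=2\log\rho$. The
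restriction of $m$ to the annulus $a<|z|^2<a+1$ has potential
$\frac12\int_a^{a+1}\log\max(|z|^2,t)\,dt$. This is at least $L_\mu$, with
equality off the annulus, so this measure is $\hm$. The limit is then a circular
free Poisson operator with parameter $a+1$.
\end{example}

\section{Known results}

We write $\mu_X$ for the probability measure with mass $1/n$ at each eigenvalue
of $X$. We write $W_2$ for the quadratic Wasserstein distance. If $A$ and $B$
are diagonal, then $W_2(\mu_A,\mu_B)$ is the minimum of $\|A-B\|_2$ over all
reorderings of the diagonal of $A$. Closed $W_2$-balls are weakly closed.

\subsection{The Ginibre ensemble and DT-operators}\label{ssgin}

Let $T_n$ be strictly upper triangular, with independent complex Gaussian
entries of variance $1/n$. List the eigenvalues of $G_n$ in a uniformly random
order as $\lambda\in\C^n$. Then one can write
\begin{equation}\label{eqschur}
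G_n=U(\diag(\lambda)+T_n)U^*,
\end{equation}
where $U$ is unitary and $T_n$ is independent of $\lambda$. The density of
$\lambda$ is
\begin{equation}\label{eqdens}
\rho_n(\lambda)=C_n\,e^{-n\sum|\lambda_i|^2}\prod_{i<j}|\lambda_i-\lambda_j|^2,
\qquad \frac{\log C_n}{n^2}\to\frac34 ;
\end{equation}
see \cite{gi65} and \cite[Chapter 6]{hkpv}. The functional $I$ is non-negative,
vanishes at $m_\D$, and has weakly compact sublevel sets. For every weakly
closed set $\mathcal F$ of probability measures,
\begin{equation}\label{eqldp}
\limsup_{n\to\infty}\frac1{n^2}\log\Pp(\mu_{G_n}\in\mathcal F)\le-\inf_{\mathcal F}I .
\end{equation}
This large deviation bound is due to Hiai and Petz \cite[Chapter 5]{hp00}, and
in the real case to Ben Arous and Zeitouni \cite{bz98}.

We also need the standard facts that
$\E\,\tau_nw(G_n)=\tau w(\cc)+O(n^{-2})$ and $\E\|G_n\|\to\|\cc\|=2$. Gaussian
concentration says that if $f$ is a real $L$-Lipschitz function of independent
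complex Gaussians of variance $1/n$, then
\begin{equation}\label{eqconc}
\E\, e^{t(f-\E f)}\le e^{t^2L^2/4n},\qquad
\Pp(|f-\E f|>\eps)\le2e^{-n\eps^2/L^2}.
\end{equation}

Let $\nu$ be a compactly supported probability measure. Let $z_1,\dots,z_n$ have
distribution $\nu$ and be independent of each other and of $T_n$. Dykema and
Haagerup \cite[Theorem 2.1]{dh04} proved that the expected $*$-moments of
\begin{equation}\label{eqdt}
Q_n=\diag(z_1,\dots,z_n)+T_n
\end{equation}
converge. An operator with the limiting $*$-moments, in a von Neumann algebra
with a faithful normal trace, is a \emph{$\DT(\nu,1)$-operator}. Its Brown
measure is $\nu$, and its spectrum is the support of $\nu$
\cite[Section 5]{dh04}. It is circular if $\nu=m_\D$, and it is circular free
Poisson with parameter $a+1$ if $\nu$ is the restriction of $m$ to
$\{a<|z|^2<a+1\}$ \cite[Section 3]{dh04}.

\subsection{Potential theory}

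For every compactly supported probability measure $\mu$ there is a compactly
supported probability measure $\hm$ that satisfies (B1)--(B3) \cite{gs94}. Its
uniqueness also follows from Lemma \ref{lemvar} below.

Let $\sigma$ be normalized arc length on $\partial\D$. The next theorem is due
to Poletsky \cite{po91}, and independently to Bu and Schachermayer \cite{bs92}.

\begin{theorem}\label{thmpol}
Let $B$ be an open disk and let $\phi:\overline B\to\R$ be continuous. Then
\[
u(z)=\inf\Big\{\int\phi\circ f\,d\sigma:\ f\text{ is a polynomial},\
f(\overline\D)\subset B,\ f(0)=z\Big\}
\]
is subharmonic on $B$.
\end{theorem}

It is usually stated for maps $f$ that are holomorphic near $\overline\D$.
Taking Taylor polynomials shows that the infimum is the same.

\subsection{Volumes of algebraic sets}

Let $V$ be an algebraic set of pure dimension $D$. Let $\theta(Y,\rho)$ be the
measure of the part of $V$ within Euclidean distance $\rho$ of a point $Y$,
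divided by $\pi^D\rho^{2D}/D!$. Lelong's theorem and the volume bound for
algebraic sets (see \cite[Sections 15 and 17]{ch89}) say that
\begin{equation}\label{eqlelong}
\theta(Y,\rho)\le\deg V\ \text{ for all }Y,\qquad\quad
\theta(Y,\rho)\ge1\ \text{ for }Y\in V .
\end{equation}
Moreover $V$ is area minimizing \cite[5.4.19]{fe69}, so its first variation
vanishes. That is,
\begin{equation}\label{eqfirst}
\int_V\operatorname{div}_V\xi\ dX=0
\end{equation}
for every smooth compactly supported vector field $\xi$ on the ambient space.
Here $\operatorname{div}_V\xi$ is the trace of the derivative of $\xi$ over the
real tangent space of $V$. By the first bound in \eqref{eqlelong}, formula
\eqref{eqfirst} remains true if $\xi$ and its derivative decay exponentially.

\section{Random matrices in a cone}

We use the Gaussian interpolation method of Slepian and Kahane. Formula
\eqref{eqfirst} takes the place of integration by parts.

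\begin{proof}[Proof of Theorem \ref{thmcone}]
We may discard the components of $V$ of lower dimension. Regard $\mn^d$ as a real
Euclidean space. Let $F$ be a smooth real function such that $F$ and its first
two derivatives grow at most exponentially. Apply \eqref{eqfirst} to
$\xi=e^{-n\|X\|_F^2}\nabla F$. Since $V$ is a cone, the vector $X$ lies in the
tangent space $T_XV$ at every smooth point. We get
\begin{equation}\label{eqibp}
2n\,\E\big[X\cdot\nabla F(X)\big]=\E\big[\tr_{T_XV}\nabla^2F(X)\big].
\end{equation}
The same formula holds for $G$, with the trace taken over the whole space.

Take $X$ and $G$ independent, and let $Y_s=\sqrt{1-s}\,X+\sqrt s\,G$. Let $f$
have the same smoothness and growth as $F$. Differentiate $\E f(Y_s)$, and apply
\eqref{eqibp} once in $X$ and once in $G$. For $0<s<1$ this gives
\begin{equation}\label{eqinterp}
\frac d{ds}\E f(Y_s)=\frac1{4n}\,\E\big[\tr_{(T_XV)^\perp}\nabla^2f(Y_s)\big].
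\end{equation}
The normal space $(T_XV)^\perp$ has real dimension $2c$.

If $f$ is convex, the right-hand side is non-negative. This proves (i) for
smooth $f$ as above, and the general case follows by mollifying. If
$f(Y)=\|Y\|_F^2$, the right-hand side is $c/n$, which proves (iii).

For (ii), let $f$ be the real or imaginary part of $\tau_nw$, where $w$ has
length $j$. If $j\le1$ the Hessian vanishes. Otherwise, writing $\|Y\|$ for the
largest operator norm of a component of $Y$, we have
\[
|\nabla^2f(Y)[H,H]|\le \frac{j^2}{n}\,\|Y\|^{j-2}\,\|H\|_F^2 .
\]
So \eqref{eqinterp} is at most $\frac{j^2c}{2n^2}\,\E(\|X\|+\|G\|)^{j-2}$ in
absolute value. By (i) and \eqref{eqconc}, this expectation is bounded in terms
of $j$ and $d$.
\end{proof}

\section{Random solutions of $p(X)=0$: fixed size}

In this section $p$ is monic of degree $k$, with $2\le k\le n$. We write
$n=qk+r$, where $0\le r<k$.

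\subsection{Generic solutions}

Let $g$ be a monic divisor of $p$ of degree $r$. Let $\mathcal O_g$ be the
similarity class whose invariant factors are $p$, repeated $q$ times, and $g$.
Let
\[
V_g=\{X\in\mn:\ p(X)=0,\ \det(z-X)=p(z)^qg(z)\},\qquad V=\bigcup_gV_g .
\]
Given $g$, number the zeros $\zeta_1,\dots,\zeta_k$ of $p$ so that the first $r$
are the zeros of $g$. Put $q_i=q+1$ for $i\le r$, and $q_i=q$ for $i>r$. Then
$\sum q_i=n$ and $q_i\le 2n/k$.

\begin{lemma}\label{lemgen}
The components of $\fv_n(p)$ of top dimension are the sets $V_g$, and
$V_g\setminus\mathcal O_g$ has smaller dimension than $V_g$. Their codimension
is $c=\sum q_i^2$. We have
\begin{equation}\label{eqcodim}
\frac{n^2}k\le c\le\frac{2n^2}k,\qquad\quad \deg V\le k^c .
\end{equation}
\end{lemma}

\begin{proof}
A matrix satisfies $p(X)=0$ if and only if all its invariant factors divide $p$.
So $\fv_n(p)$ is a finite union of similarity classes. Suppose that the
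invariant factors of a class have degrees $d_1\ge d_2\ge\cdots$. By Frobenius's
formula for the dimension of a commutant, the class has codimension
$\sum(2i-1)d_i$. Subject to $d_i\le k$ and $\sum d_i=n$, this sum is minimized
only by $(k,\dots,k,r)$. So the classes of top dimension are the
$\mathcal O_g$, and $c=kq^2+r(2q+1)=\sum q_i^2$. The bounds on $c$ follow.

Suppose that a zero has multiplicity $e$ in $p$ and $e'$ in $g$. In
$\mathcal O_g$ its Jordan blocks have sizes $(e,\dots,e,e')$. This partition
dominates every partition of $qe+e'$ into parts of size at most $e$. The closure
of a similarity class consists of the classes with the same characteristic
polynomial whose partitions it dominates \cite{ge61}. Therefore
$V_g=\overline{\mathcal O_g}$.

Finally, $\fv_n(p)$ is defined by equations of degree at most $k$, and it has no
component of codimension less than $c$. So $c$ general linear combinations of
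these equations define a set of pure codimension $c$. Every $V_g$ is one of its
components, and B\'ezout's theorem gives $\deg V\le k^c$.
\end{proof}

If $X\in V_g$, then $\mu_X=\sum_i(q_i/n)\delta_{\zeta_i}$. The weights satisfy
\begin{equation}\label{eqweights}
\sum_{i=1}^k\Big|\frac{q_i}n-\frac1k\Big|\le\frac{2r}n,\qquad\quad \frac{q_i}n\le\frac2k .
\end{equation}

\subsection{Ginibre formula}

Fix $g$. Decompose $\C^n=\C^{q_1}\oplus\dots\oplus\C^{q_k}$, and let
$\Lambda=\bigoplus\zeta_iI_{q_i}$. Let $\fu$ be the space of strictly block
upper triangular matrices. Then $\fu^*$ consists of the strictly block lower
triangular matrices, and $\fu^\perp$ of all block lower triangular matrices. In
particular $\dim\fu^\perp=\dim\fu^*+c$. Let $P$ be the orthogonal projection of
$\mn$ onto $\fu^\perp$. For $T\in\fu$ define
\[
M_T:\fu^*\to\fu^\perp,\qquad M_T(B)=P\,[B,\Lambda+T],\qquad\quad
J(T)=\det(M_T^*M_T).
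\]

\begin{proposition}\label{prgin}
A Gaussian element of $V_g$ is distributed as $U(\Lambda+T)U^*$, where $U$ is a
Haar unitary, and $T\in\fu$ is independent of $U$ with density proportional to
$J(T)e^{-n\|T\|_F^2}$.
\end{proposition}

\begin{proof}
The map $\Phi(U,T)=U(\Lambda+T)U^*$ takes values in $V_g$. It is unchanged when
$(U,T)$ is replaced by $(UU_0,U_0^*TU_0)$, where $U_0$ is a block diagonal
unitary. The quotient by this action is a vector bundle with fiber $\fu$ over
the manifold of flags $0=H_0\subset H_1\subset\dots\subset H_k=\C^n$ with
$\dim H_j=q_1+\dots+q_j$. The bundle has real dimension $2(n^2-c)$. We give it
the unitarily invariant measure that comes from Haar measure times Lebesgue
measure.

The preimages of $X$ in the bundle correspond to the flags with
$(X-\zeta_j)H_j\subseteq H_{j-1}$ for all $j$. Such a flag has
$H_j\subseteq\ker\prod_{i\le j}(X-\zeta_i)$. If $X\in\mathcal O_g$, this kernel
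has dimension $qj+\min(j,r)=q_1+\dots+q_j$. So the kernels form the only such
flag, and almost every point of $V_g$ has exactly one preimage.

By unitary invariance it is enough to compute the Jacobian at $U=I$. Use the
coordinates $(B,T)\mapsto(e^{B-B^*},T)$, with $B\in\fu^*$. At $B=0$ the measure
on the bundle is a constant multiple of $dB\,dT$, and the derivative of $\Phi$ is
\[
(B,S)\ \longmapsto\ [B-B^*,\Lambda+T]+S .
\]
Since $[B^*,\Lambda+T]\in\fu$, the $\fu^\perp$ component of this is $M_T(B)$.
The $\fu$ component is $S$ plus a real linear function of $B$. After a shear,
the derivative is therefore the orthogonal sum of $M_T$ and the identity of
$\fu$. As $M_T$ is complex linear, the real Jacobian is $\det(M_T^*M_T)$. The
area formula and the identity
$\|\Lambda+T\|_F^2=\|\Lambda\|_F^2+\|T\|_F^2$ complete the proof.
\end{proof}

Write $M_T$ as a matrix, using matrix units as bases. By the Cauchy--Binet
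formula, $J=\sum_\alpha|F_\alpha|^2$, where the $F_\alpha$ are the maximal
minors of $M_T$. They are holomorphic polynomials in $T$. We shall not evaluate
them; we only need their degrees in certain directions. For $1\le j<k$, let
$\fu_j\subseteq\fu$ be the space of matrices supported in the blocks $(i,i')$
with $i\le j<i'$.

\begin{lemma}\label{lemdeg}
Let $S,T\in\fu$. The polynomial $t\mapsto F_\alpha(T+tS)$ has degree at most
$2n$ if $S$ has rank one. It has degree at most $c$ if $S\in\fu_j$ for some $j$.
\end{lemma}

\begin{proof}
We have $M_{T+tS}(B)=M_T(B)+tP[B,S]$. If $S$ has rank one, the map
$B\mapsto[B,S]$ has rank at most $2n$. This proves the first assertion.

Now let $S\in\fu_j$. View all matrices in $2$-by-$2$ block form, cutting after
block $j$. Call a matrix unit \emph{crossing} if it lies in the lower left
corner, and let $h$ be the number of crossing units. Suppose $B\in\fu^*$ is a
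unit that is not crossing. Then $[B,\Lambda+T]$ has zero lower left corner, and
$P[B,S]=0$. If $B$ is crossing, then $[B,S]$ has zero lower left corner. So,
listing the crossing units last in both bases,
\[
M_{T+tS}=\begin{pmatrix}M_{11}&M_{12}+tM'\\0&M_{22}\end{pmatrix},
\]
where $M_{22}$ is $h$-by-$h$. A maximal minor omits $c$ rows, so it keeps at
least $h-c$ of the last $h$ rows. In a non-zero term of its expansion, these
rows use at least $h-c$ of the last $h$ columns. Hence at most $c$ factors in
the term come from $M_{12}+tM'$.
\end{proof}

\subsection{Moment bounds}

\begin{lemma}\label{lemgamma}
Let $\xi\in\C^h$ have density proportional to
$e^{-n|\xi|^2}\sum_\alpha|f_\alpha(\xi)|^2$, where the $f_\alpha$ are finitely
many holomorphic polynomials of degree at most $e$. Then
$\E\exp(n|\xi|^2/2)\le2^{h+e}$.
\end{lemma}

\begin{proof}
Homogeneous holomorphic polynomials of different degrees are orthogonal on every
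sphere centered at $0$. So the law of $n|\xi|^2$ is a mixture of Gamma laws with
shape parameters $h,h+1,\dots,h+e$. A Gamma variable $\Gamma$ of shape $b$ has
$\E\exp(\Gamma/2)=2^b$.
\end{proof}

\begin{proposition}\label{prmom}
For each $a\ge2$ there is a constant $C_a$ with the following property. If the
zeros of $p$ have modulus at most $R$, and $X$ is a Gaussian element of
$\fv_n(p)$, then
\[
\Pp(\|X\|_a>R+C_at)\le e^{-nt^2}\qquad\text{for all }t\ge1 .
\]
\end{proposition}

\begin{proof}
By conditioning on the component, it is enough to bound $\|T\|_a$, where $T$ is
as in Proposition \ref{prgin}.

Bisect $\{1,\dots,k\}$ repeatedly, as evenly as possible, until only single
points remain. At level $\ell\ge0$ there are at most $2^\ell$ intervals, each
with at most $\lceil k2^{-\ell}\rceil$ points. So cuts occur only at levels with
$2^\ell<k$. When an interval is cut into a left half $I'$ and a right half
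$I''$, call the set of blocks $I'\times I''$ a \emph{rectangle} of level $\ell$.
There are $k-1$ rectangles, and they partition the blocks above the diagonal.
Let $T_{\mathcal R}$ be the part of $T$ in a rectangle $\mathcal R$.

A rectangle of level $\ell$ has at most $4n2^{-\ell}$ rows and columns in total,
so it has at most $4n^24^{-\ell}$ entries. The matrices supported on it lie in
some $\fu_j$. Condition on the entries of $T$ outside $\mathcal R$, and apply
Lemmas \ref{lemdeg} and \ref{lemgamma}. With
$h_\ell=4n^24^{-\ell}+2n^2/k\ge2n$, we get
$\E\exp(n\|T_{\mathcal R}\|_F^2/2)\le2^{h_\ell}$. Hence
\begin{equation}\label{eqfrob}
\Pp\big(n\|T_{\mathcal R}\|_F^2>t^2h_\ell\big)\le e^{-nt^2/2}\qquad(t\ge2).
\end{equation}

Next let $u$ and $v$ be unit vectors supported on the rows and on the columns of
$\mathcal R$, respectively. Condition on the component of $T$ orthogonal to the
rank one matrix $uv^*\in\fu$. The same two lemmas give
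$\E\exp(n|u^*Tv|^2/2)\le2^{2n+1}$. Choose $\frac14$-nets in the two unit
spheres, giving at most $9^{2n}$ pairs $(u,v)$. The norm of $T_{\mathcal R}$ is
at most twice the largest value of $|u^*Tv|$ on these pairs. Hence
\begin{equation}\label{eqop}
\Pp(\|T_{\mathcal R}\|>t)\le9^{2n}2^{2n+1}e^{-nt^2/8}\le e^{-nt^2/16}\qquad(t\ge11).
\end{equation}

Let $T^{(\ell)}$ be the sum of the $T_{\mathcal R}$ of level $\ell$. These
rectangles use disjoint sets of rows and disjoint sets of columns. Let
$t\ge11$. By \eqref{eqfrob} and \eqref{eqop}, outside an event of probability
at most $2ne^{-nt^2/16}$ we have, for every $\ell$,
\[
\|T^{(\ell)}\|\le t,\qquad\quad
\|T^{(\ell)}\|_2^2\le t^2\big(2^{2-\ell}+2^{\ell+1}/k\big).
\]
Since $\|A\|_a^a\le\|A\|^{a-2}\|A\|_2^2$, it follows that
\[
\|T\|_a\le t\sum_{\ell\,:\,2^\ell<k}\big(2^{2-\ell}+2^{\ell+1}/k\big)^{1/a}.
\]
The sum is dominated by two geometric series, so it is bounded in terms of $a$
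alone. Replacing $t$ by $11t$ gives the result.
\end{proof}

\section{Random solutions of $p(X)=0$: the limit}\label{seclim}

The proof of Theorem \ref{thmmain} goes as follows. After a little noise is
added to $X_n$, its law is at most $e^{o(n^2)}/Z$ times the law of $G_n$. A
construction with analytic disks shows that $Z\ge e^{-n^2I(\hm)-o(n^2)}$. In the
limit the noise can only raise the potential of the eigenvalues, and under that
constraint $\hm$ is the unique minimizer of $I$. So the eigenvalues of the
perturbed matrix already account for the whole factor $1/Z$, and its triangular
part must be typical for a Gaussian.

\subsection{Comparison with the Ginibre ensemble}

Let $\dist_2$ denote distance in the norm $\|\cdot\|_2$.

\begin{proposition}\label{prcomp}
Let $V\subseteq\mn$ be an algebraic set of pure dimension $D\ge1$ and
codimension $c$. Let $X$ be a Gaussian element of $V$, independent of $G_n$.
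\begin{enumerate}
\item[(i)] If $0<s<1$ and $\mathcal A\subseteq\mn$ is a Borel set, then
\[
\Pp\big(\sqrt{1-s}\,X+\sqrt s\,G_n\in\mathcal A\big)
\le\frac{s^{-c}\deg V}{Z(V)}\ \Pp(G_n\in\mathcal A).
\]
\item[(ii)] If $0<\eps<1$ and $b>0$, then
\[
Z(V)\ge e^{-3(1+b)^2\sqrt\eps\,n^2}\ \Pp\big(\dist_2(G_n,V)\le\eps,\ \|G_n\|_2\le b\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $Y\in\mn$ and $t>0$ put
\[
\Theta(Y,t)=\frac1{(\pi t)^D}\int_Ve^{-\|X-Y\|_F^2/t}\,dX
=\int_0^\infty\theta(Y,\sqrt{tu})\,\frac{u^De^{-u}}{D!}\,du .
\]
By \eqref{eqlelong}, $\Theta\le\deg V$ everywhere, and $\Theta(Y,t)\ge1$ for
$Y\in V$. The identity
\[
\|X\|_F^2+\frac1s\|Y-\sqrt{1-s}\,X\|_F^2=\|Y\|_F^2+\frac1s\|X-\sqrt{1-s}\,Y\|_F^2
\]
shows that the density of $\sqrt{1-s}\,X+\sqrt s\,G_n$ with respect to the law
of $G_n$ is
\begin{equation}\label{eqrn}
Y\ \longmapsto\ \frac{s^{-c}}{Z(V)}\ \Theta\big(\sqrt{1-s}\,Y,\ s/n\big).
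\end{equation}
This proves (i).

For (ii), take $s=\eps$. Since \eqref{eqrn} has integral $1$, we have
$Z(V)\ge\E\,\Theta(\sqrt{1-\eps}\,G_n,\eps/n)$. On the event in (ii), the point
$Y=\sqrt{1-\eps}\,G_n$ satisfies $\|Y-X_0\|_F^2\le n\eps^2(1+b)^2$ for some
$X_0\in V$. For every $X$,
\[
\|X-Y\|_F^2\le(1+\sqrt\eps)\|X-X_0\|_F^2+\frac2{\sqrt\eps}\|Y-X_0\|_F^2 .
\]
Therefore
\[
\Theta(Y,\eps/n)\ge e^{-2(1+b)^2\sqrt\eps\,n^2}\,(1+\sqrt\eps)^{-D}\,
\Theta\Big(X_0,\frac{\eps}{n(1+\sqrt\eps)}\Big)\ge e^{-3(1+b)^2\sqrt\eps\,n^2}.
\qedhere
\]
\end{proof}

\subsection{Potentials}

In this subsection $\mu$ is any compactly supported probability measure.

\begin{lemma}\label{lemvar}
Let $\nu$ be a probability measure with $I(\nu)\le I(\hm)$, and suppose that
$L_\nu\ge L_\mu$ almost everywhere. Then $\nu=\hm$.
\end{lemma}

\begin{proof}
By (B1), $I(\hm)$ is finite, and so $I(\nu)$ is finite. Hence $\nu$ has a finite
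second moment, and $\log|z-\zeta|$ is integrable with respect to
$(\nu+\hm)\times(\nu+\hm)$. Put $\kappa=\nu-\hm$. Then
\begin{equation}\label{eqexp}
I(\nu)-I(\hm)=\int\big(|z|^2-2L_{\hm}\big)\,d\kappa
+\iint\log\frac1{|z-\zeta|}\,d\kappa\,d\kappa .
\end{equation}
The last term is positive unless $\kappa=0$. Indeed $\kappa$ has total mass
zero, $\log\frac1{|z|}=\int_0^\infty(e^{-t|z|^2}-e^{-t})\frac{dt}{2t}$, and
Gaussian kernels are strictly positive definite.

Let $B$ be a disk centered at $0$ that contains the support of $\hm$. There is a
constant $C$ such that $2L_{m_B}(z)+C\le|z|^2$ on $\C$, with equality on $B$. So
the first term on the right of \eqref{eqexp} is at least
\[
2\int(L_{m_B}-L_{\hm})\,d\kappa=2\int(L_\nu-L_{\hm})\,d(m_B-\hm).
\]
The measure $m_B-\hm$ is non-negative, absolutely continuous, and zero on
$\Omega$. Off $\Omega$ we have $L_{\hm}=L_\mu\le L_\nu$ almost everywhere. So
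the first term is non-negative, and $\kappa=0$.
\end{proof}

The next lemma is a quantitative form of the monotonicity used in \cite{sn02}.

\begin{lemma}\label{lemdet}
Let $A\in\mn$ and $s>0$, and put $Y=A+\sqrt s\,G_n$. For every disk $\Delta$ and
every $0<\eps\le2$,
\[
\Pp\Big(\frac1{m(\Delta)}\int_\Delta(L_{\mu_Y}-L_{\mu_A})\,dm<-\eps\Big)\le e^{-n\eps^2/8}.
\]
\end{lemma}

\begin{proof}
Let $0<t\le\frac12$. For $j\ge1$,
\[
\Big|\binom{-t/2}j\Big|=\frac t{2j}\prod_{i=1}^{j-1}\Big(1+\frac t{2i}\Big)
\le\frac t2\,e^{1/4}j^{-3/4}.
\]
So for $|a|\le1$, Parseval's identity for $(1+a\zeta)^{-t/2}$ gives
\begin{equation}\label{eqpars}
\int|1+a\zeta|^{-t}\,d\sigma(\zeta)\le1+2t^2 .
\end{equation}
This also holds for $|a|>1$, since then $|1+a\zeta|\ge|1+a^{-1}\bar\zeta|$ on
the circle.

Fix a point $z$ that is not an eigenvalue of $A$. Starting from $A-z$, add the
rows of $\sqrt s\,G_n$ one at a time, and let $f_j$ be the determinant after $j$
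steps. A determinant is linear in each row. So, given the earlier rows, the law
of $f_j/f_{j-1}-1$ is invariant under rotation. By \eqref{eqpars},
$\E|f_n/f_0|^{-t}\le e^{2nt^2}$.

Now $\log|f_n/f_0|=n(L_{\mu_Y}(z)-L_{\mu_A}(z))$. If $\Xi$ is the average in the
statement, Jensen's inequality gives $\E\,e^{-tn\Xi}\le e^{2nt^2}$. Apply
Markov's inequality with $t=\eps/4$.
\end{proof}

\begin{lemma}\label{lemdisk}
For every $\eta>0$ there are polynomials $f_1,\dots,f_K$, and positive numbers
$t_1,\dots,t_K$ with sum $1$, such that
\[
W_2\Big(\sum_jt_j\delta_{f_j(0)},\ \mu\Big)<\eta,\qquad\quad
W_2\Big(\sum_jt_j\,(f_j)_*\sigma,\ \hm\Big)<\eta .
\]
\end{lemma}

\begin{proof}
This is the duality argument of \cite{bs92}, applied to pairs of measures. Let
$B$ be an open disk that contains the supports of $\mu$ and $\hm$. We first
check that
\begin{equation}\label{eqsub}
\int u\,d\mu\le\int u\,d\hm
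\end{equation}
for every bounded subharmonic function $u$ on $B$. On a slightly smaller disk,
write $u=L_\kappa+h$, where $\kappa$ is a finite positive measure with compact
support and $h$ is harmonic. By (B2) and Fubini's theorem, \eqref{eqsub} holds
for $L_\kappa$. Since $L_{\hm}=L_\mu$ near infinity, the two measures give the
same integral to each $z^j$, and hence to $h$.

Consider the pairs $(\delta_{f(0)},f_*\sigma)$, where $f$ is a polynomial with
$f(\overline\D)\subset B$. On $\overline B$, weak convergence is the same as
convergence in $W_2$. So we must show that $(\mu,\hm)$ lies in the weakly closed
convex hull of these pairs. If it does not, the Hahn--Banach theorem gives real
continuous functions $\phi,\psi$ on $\overline B$ with
\[
\psi(f(0))\le\int\phi\circ f\,d\sigma\ \text{ for all such }f,\qquad\quad
\int\psi\,d\mu>\int\phi\,d\hm .
\]
The subharmonic function $u$ of Theorem \ref{thmpol} then satisfies
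$\psi\le u\le\phi$ on $B$. This contradicts \eqref{eqsub}.
\end{proof}

\subsection{A lower bound for the total mass}

In this subsection and the next we assume (H1)--(H3). Let $V_n$ be the union of
the components of $\fv_n(p_n)$ of top dimension, so that
$Z(V_n)=Z(\fv_n(p_n))$. By \eqref{eqweights}, (H2) and (H3),
\begin{equation}\label{eqeig}
\mu_{A_n}\to\mu\quad\text{for every choice of }A_n\in V_n .
\end{equation}

We now construct matrices in $V_n$ that are close to normal matrices whose
eigenvalue distribution is nearly $\hm$. Let $S_\ell$ be the $\ell$-by-$\ell$
upper triangular nilpotent Jordan block. Let $U_\ell$ be the cyclic shift
obtained from it by putting a $1$ in the lower left corner. If $f$ is a
polynomial, then $f(S_\ell)$ is upper triangular with constant diagonal $f(0)$,
while $f(U_\ell)$ is normal. As $\ell\to\infty$,
\begin{equation}\label{eqshift}
\|f(S_\ell)-f(U_\ell)\|_2\to0,\qquad\quad W_2(\mu_{f(U_\ell)},f_*\sigma)\to0 .
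\end{equation}
The first limit holds because $\|S_\ell^j-U_\ell^j\|_2\le j/\sqrt\ell$. The
second holds because the eigenvalues of $U_\ell$ are the $\ell$th roots of unity.

\begin{lemma}\label{lemcon}
Let $\eps>0$. For all large $n$ there are a matrix $A_n$, a diagonal matrix
$N_n$, and a partition of $\{1,\dots,n\}$ into intervals of maximal length
$o(n)$, such that:
\begin{enumerate}
\item[(i)] $A_n+S\in V_n$ for every $S$ that is strictly block upper triangular
for this partition;
\item[(ii)] $\|A_n-N_n\|_2\le\eps$ and $W_2(\mu_{N_n},\hm)\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=\eps/3$, and take $f_j$ and $t_j$ from Lemma \ref{lemdisk}. Fix $\ell$
so large that both quantities in \eqref{eqshift} are less than $\eta$ for each
$f_j$. For each $n$ choose a component $V_g$ of $V_n$, with its zeros $\zeta_i$
and multiplicities $q_i$.

Transport the masses $q_i/n$, for $1\le i\le k_n$, to the masses $t_j$, for
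$1\le j\le K$, with cost $|\zeta_i-f_j(0)|^2$. By \eqref{eqeig}, the minimal
cost is less than $\eta^2$ for large $n$. Choose an optimal plan that is an
extreme point of the set of plans. It has at most $k_n+K-1$ non-zero entries. So
all but at most $K-1$ of the indices $i$ send their whole mass to a single $j$,
which we call the label of $i$.

Collect the indices that have the same label and the same value of $q_i$ into
groups of size $\ell$. At most $K+2K\ell$ indices are unlabeled or left over;
make each of these a group by itself. For a group $\gamma$ of the first kind,
with label $j$ and common multiplicity $q'$, put
\[
A_\gamma=\Big(f_j(S_\ell)+\diag\big(\zeta_i-f_j(0)\big)_{i\in\gamma}\Big)\otimes I_{q'},
\qquad N_\gamma=f_j(U_\ell)\otimes I_{q'} .
\]
For a group $\gamma=\{i\}$ of the second kind, put
$A_\gamma=N_\gamma=\zeta_iI_{q_i}$. Conjugate each pair $(A_\gamma,N_\gamma)$ by
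a unitary that makes $N_\gamma$ diagonal. Let $A_n=\bigoplus A_\gamma$ and
$N_n=\bigoplus N_\gamma$. The blocks have size at most $2\ell n/k_n=o(n)$, and
they define the partition.

Let $p_\gamma(z)=\prod_{i\in\gamma}(z-\zeta_i)$. By the Cayley--Hamilton
theorem, $p_\gamma(A_\gamma)=0$. A block upper triangular matrix with diagonal
blocks $A_\gamma$ is therefore annihilated by $\prod_\gamma p_\gamma=p_n$. Its
characteristic polynomial is $\prod_i(z-\zeta_i)^{q_i}$, so it lies in $V_g$.
This proves (i).

The choice of $\ell$ and the bound on the cost give $\|A_n-N_n\|_2\le2\eta$. The
groups of the second kind have total mass $O(1/k_n)$. So $\mu_{N_n}$ converges
in $W_2$ to $\sum t_j\mu_{f_j(U_\ell)}$, which is within $2\eta$ of $\hm$. This
proves (ii).
\end{proof}

\begin{proposition}\label{prlow}
$\displaystyle\liminf_{n\to\infty}\frac1{n^2}\log Z(V_n)\ge-I(\hm)$.
\end{proposition}

\begin{proof}
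Fix $0<\eps<\frac14$. Take $A_n$ and $N_n$ from Lemma \ref{lemcon}, and write
$G_n$ as in \eqref{eqschur}. Let $\mathcal E_n$ be the set of $\lambda\in\C^n$
with $W_2(\mu_{\diag(\lambda)},\hm)\le\eps$. By (B1), $\hm$ is dominated by
Lebesgue measure, so
\[
\Pp(\lambda\in\mathcal E_n)\ge\int_{\mathcal E_n}\rho_n\,d\hm^{\otimes n}.
\]
Under $\hm^{\otimes n}$ the set $\mathcal E_n$ has probability tending to $1$.
Also $n^{-2}\log\rho_n\to-I(\hm)$ in probability, by \eqref{eqdens} and
Chebyshev's inequality, because $\log|z-\zeta|\in L^2(\hm\times\hm)$. Hence
$\Pp(\lambda\in\mathcal E_n)\ge e^{-n^2I(\hm)-o(n^2)}$.

If $\lambda\in\mathcal E_n$, some reordering of $\diag(\lambda)$ is within
$2\eps$ of $N_n$. The law of $\lambda$ is symmetric, so
\[
\Pp\big(\|\diag(\lambda)-N_n\|_2\le2\eps\big)\ge\frac1{n!}\,\Pp(\lambda\in\mathcal E_n)
\ge e^{-n^2I(\hm)-o(n^2)} .
\]

Write $T_n=T'+T''$, where $T'$ is the part of $T_n$ inside the diagonal blocks
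of the partition. The blocks have size $o(n)$, so $\E\|T'\|_2^2\to0$. Also
$\E\|T_n\|_2^2\le\frac12$. So for large $n$, with probability at least
$\frac12$ and independently of $\lambda$, we have $\|T'\|_2\le\eps$ and
$\|T_n\|_2\le2$.

When all these events occur, $G_n$ is within $4\eps$, in the norm
$\|\cdot\|_2$, of the matrix $U(A_n+T'')U^*\in V_n$. Moreover
$\|G_n\|_2\le b$, where $b=3+(\int|z|^2d\hm)^{1/2}$. Proposition
\ref{prcomp}(ii) gives
\[
\liminf_{n\to\infty}\frac1{n^2}\log Z(V_n)\ge-I(\hm)-6(1+b)^2\sqrt\eps .
\]
Let $\eps\to0$.
\end{proof}

\subsection{Convergence of $*$-moments}

\begin{proof}[Proof of Theorem \ref{thmmain}]
The statement about the eigenvalues of $X_n$ is \eqref{eqeig}. Take $G_n$
independent of $X_n$, and put
\[
s_n=1/k_n,\qquad Y_n=\sqrt{1-s_n}\,X_n+\sqrt{s_n}\,G_n .
\]
If $c_n$ is the codimension of $V_n$, then \eqref{eqcodim} gives
\[
s_n^{-c_n}\deg V_n\le\exp\Big(4n^2\,\frac{\log k_n}{k_n}\Big)=e^{o(n^2)} .
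\]
So by Propositions \ref{prcomp}(i) and \ref{prlow}, uniformly over Borel sets
$\mathcal A$,
\begin{equation}\label{eqdom}
\Pp(Y_n\in\mathcal A)\le\frac{e^{o(n^2)}}{Z(V_n)}\,\Pp(G_n\in\mathcal A)
\le e^{n^2I(\hm)+o(n^2)}\,\Pp(G_n\in\mathcal A).
\end{equation}
By Proposition \ref{prmom}, \eqref{eqconc} and the Borel--Cantelli lemma, almost
surely the sequences $\|X_n\|_a$, $\|G_n\|$ and $\|Y_n\|_a$ are bounded, for
every finite $a\ge2$. In particular $\|X_n-Y_n\|_2\to0$ almost surely.

\medskip
\emph{Step 1: almost surely $W_2(\mu_{Y_n},\hm)\to0$.}
Fix a metric for weak convergence, and let $\mathcal K$ be the compact set
$\{\nu:I(\nu)\le I(\hm)\}$. For $\delta>0$, the measures at distance at least
$\delta$ from $\mathcal K$ form a closed set. Since $I$ has compact sublevel
sets, its infimum on this set is strictly greater than $I(\hm)$. By
\eqref{eqldp}, \eqref{eqdom} and the Borel--Cantelli lemma, the distance from
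$\mu_{Y_n}$ to $\mathcal K$ tends to $0$ almost surely.

Next apply Lemma \ref{lemdet} conditionally on $X_n$, with
$A=\sqrt{1-s_n}\,X_n$. The eigenvalue distributions of these matrices have
uniformly bounded supports and tend to $\mu$. Note that
$\int_\Delta L_\nu\,dm=\int L_{m_\Delta}\,d\nu$, where $L_{m_\Delta}$ is
continuous and has logarithmic growth. So almost surely, for every disk $\Delta$
with rational center and radius,
\begin{equation}\label{eqpot}
\liminf_{n\to\infty}\int L_{m_\Delta}\,d\mu_{Y_n}\ge\int L_{m_\Delta}\,d\mu .
\end{equation}

Fix an outcome for which all the statements above hold. The sequence
$(\mu_{Y_n})$ is relatively compact, and any limit point $\nu$ lies in
$\mathcal K$. By Weyl's inequality, $\int|z|^4d\mu_{Y_n}\le\|Y_n\|_4^4$, which
is bounded. So we may pass to the limit in \eqref{eqpot}, and we find that
$\int_\Delta(L_\nu-L_\mu)\,dm\ge0$ for all rational disks. Thus
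$L_\nu\ge L_\mu$ almost everywhere, and $\nu=\hm$ by Lemma \ref{lemvar}. So
$\mu_{Y_n}\to\hm$ weakly. The bound on fourth moments gives convergence in $W_2$.

\medskip
\emph{Step 2: the total mass.}
Let $\eps>0$. Since $I$ is lower semicontinuous, we can choose
$0<\delta\le\eps$ so that $I\ge I(\hm)-\eps^2/2$ on the closed $W_2$-ball of
radius $\delta$ about $\hm$. Let
$\mathcal B_n=\{Y\in\mn:W_2(\mu_Y,\hm)\le\delta\}$. By \eqref{eqldp},
\begin{equation}\label{eqball}
\Pp(G_n\in\mathcal B_n)\le e^{-n^2(I(\hm)-\eps^2/2)+o(n^2)} .
\end{equation}
By Step 1, $\Pp(Y_n\in\mathcal B_n)\to1$. So the first inequality in
\eqref{eqdom} gives
\[
\limsup_{n\to\infty} n^{-2}\log Z(V_n)\le-I(\hm)+\eps^2/2 .
\]
Together with Proposition \ref{prlow}, this proves the formula for $Z$.

\medskip
\emph{Step 3: Lipschitz functions.}
Let $Q_n=\diag(z)+T_n$ be the model \eqref{eqdt} with $\nu=\hm$. Let
$f_n:\mn\to\R$ be invariant under unitary conjugation and $1$-Lipschitz for
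$\|\cdot\|_2$. We claim that
\begin{equation}\label{eqlip}
f_n(X_n)-\E f_n(Q_n)\to0\quad\text{almost surely.}
\end{equation}

For $\lambda\in\C^n$ put $F_n(\lambda)=\E f_n(\diag(\lambda)+T_n)$. By
\eqref{eqschur}, this is the conditional expectation of $f_n(G_n)$ given the
randomly ordered eigenvalues. So $F_n$ is symmetric almost everywhere, and
hence everywhere, because it is continuous. The Lipschitz condition now gives
\[
|F_n(\lambda)-F_n(z)|\le W_2(\mu_{\diag(\lambda)},\mu_{\diag(z)}).
\]
Take the expectation over $z$, and use $\E\,W_2(\mu_{\diag(z)},\hm)\to0$. With
$\eps$ and $\mathcal B_n$ as in Step 2, we find that for large $n$
\[
|F_n(\lambda)-\E f_n(Q_n)|\le2\eps\quad\text{whenever }\diag(\lambda)\in\mathcal B_n .
\]
Given $\lambda$, the probability that $|f_n(G_n)-F_n(\lambda)|>\eps$ is at most
$2e^{-n^2\eps^2}$, by \eqref{eqconc} with $L=n^{-1/2}$. Let
\[
\mathcal A_n=\{Y\in\mathcal B_n:\ |f_n(Y)-\E f_n(Q_n)|>3\eps\}.
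\]
Then $\Pp(G_n\in\mathcal A_n)\le2e^{-n^2\eps^2}\,\Pp(G_n\in\mathcal B_n)$ for
large $n$. By \eqref{eqdom} and \eqref{eqball},
\[
\Pp(Y_n\in\mathcal A_n)\le e^{-n^2\eps^2/2+o(n^2)},
\]
which is summable. By Step 1, almost surely $Y_n\in\mathcal B_n$ for all large
$n$. So $\limsup|f_n(Y_n)-\E f_n(Q_n)|\le3\eps$ almost surely. Since $\eps$ is
arbitrary and $\|X_n-Y_n\|_2\to0$, this proves \eqref{eqlip}.

\medskip
\emph{Step 4: words.}
For $M>0$, let $\pi_M(X)$ be obtained from $X$ by replacing each singular value
$s$ by $\min(s,M)$. This is the nearest point map, in the norm $\|\cdot\|_2$,
onto the convex set $\{\|X\|\le M\}$. So it is $1$-Lipschitz, and it commutes
with unitary conjugation. If $w$ is a word of length $j\ge1$, then
$\tau_nw(\pi_MX)$ is $jM^{j-1}$-Lipschitz. Applying \eqref{eqlip} to its real
and imaginary parts gives
\[
\tau_nw(\pi_MX_n)-\E\,\tau_nw(\pi_MQ_n)\to0\quad\text{almost surely.}
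\]
H\"older's inequality and the bound $(s-M)_+\le s^2/M$ give
\[
|\tau_nw(X)-\tau_nw(\pi_MX)|\le j\,\|X-\pi_MX\|_j\,\|X\|_j^{j-1}
\le\frac jM\,\|X\|_{2j}^{j+1}.
\]
The sequence $\|X_n\|_{2j}$ is almost surely bounded. The sequence
$\E\|Q_n\|_{2j}^{j+1}$ is bounded because $\E\,\tau_n(Q_n^*Q_n)^j$ converges.
Letting $M\to\infty$ through the integers, we get
$\tau_nw(X_n)-\E\,\tau_nw(Q_n)\to0$ almost surely. This is almost sure
convergence to a $\DT(\hm,1)$-operator. By Proposition \ref{prmom} the variables
$\tau_nw(X_n)$ are bounded in $L^2$, so their expectations converge too.
\end{proof}

\subsection{Circular limits}

\begin{proof}[Proof of Corollary \ref{cormain}]
The Brown measure of $x$ is $\hm$, and its spectrum is the support of $\hm$. So
(i) follows from (B1). If $\hm=\mu$, then $\mu\le m$ by (B1). Conversely, if
$\mu\le m$, then $\mu$ itself satisfies (B1)--(B3). This proves (ii).

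The operator $x$ has the $*$-moments of $\cc$ if and only if $\hm=m_\D$. In that
case $L_\mu\le L_{m_\D}$ by (B2). Conversely, if $L_\mu\le L_{m_\D}$, then
Lemma \ref{lemvar} applies to $\nu=m_\D$, because $I(m_\D)=0\le I(\hm)$. This
proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmnil}]
The set $\{X:X^{k_n}=0\}$ is a cone. By \eqref{eqcodim}, its codimension $c$
satisfies $1/k_n\le c/n^2\le2/k_n$. So (i) follows from parts (ii) and (iii) of
Theorem \ref{thmcone}, together with $\E\,\tau_nw(G_n)=\tau w(\cc)+O(n^{-2})$.

Suppose that $k_n\to\infty$. The polynomials $z^{k_n}$ satisfy (H1)--(H3) with
$\mu=\delta_0$, and $\log|z|\le L_{m_\D}(z)$. By Theorem \ref{thmmain} and
Corollary \ref{cormain}(iii), $X_n$ converges in $*$-moments to $\cc$ almost
surely. Since $\|X_n\|\ge\|X_n\|_{2j}$ for every $j$, it follows that
$\liminf\|X_n\|\ge\|\cc\|=2$.

For the upper bound, apply Theorem \ref{thmcone}(i) to the convex function
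$e^{t\|X\|}$, where $t>0$. By \eqref{eqconc},
\[
\E\,e^{t\|X_n\|}\le\E\,e^{t\|G_n\|}\le e^{t\E\|G_n\|+t^2/4n}.
\]
Taking $t=2n\eps$ gives $\Pp(\|X_n\|>\E\|G_n\|+\eps)\le e^{-n\eps^2}$. Since
$\E\|G_n\|\to2$, we conclude that $\limsup\|X_n\|\le2$ almost surely.
\end{proof}

\section{Notation}

\begin{tabular}{@{}ll}
$\fv_n(p)$ & the matrices $X\in\mn$ with $p(X)=0$\\
$V_g$, $V_n$ & a component of top dimension, and the union of all of them\\
$D$, $c$ & complex dimension and codimension\\
$Z(V)$ & the normalized Gaussian mass of $V$ (Definition \ref{defg})\\
$\tau_n$, $\|\cdot\|_a$ & the normalized trace and the normalized Schatten norms\\
$\|\cdot\|$, $\|\cdot\|_F$ & the operator norm and the Frobenius norm\\
$G_n$, $T_n$ & the full and the strictly upper triangular Gaussian matrices\\
$\cc$ & a circular operator with $\tau(\cc^*\cc)=1$\\
$\mu_X$ & the eigenvalue distribution of $X$\\
$m$, $m_E$ & area measure divided by $\pi$, and its restriction to $E$\\
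$\sigma$ & normalized arc length on the unit circle\\
$L_\nu$, $I(\nu)$ & the logarithmic potential, and the Ginibre rate function\\
$\hm$ & the partial balayage of $\mu$, defined by (B1)--(B3)\\
$W_2$ & the quadratic Wasserstein distance
\end{tabular}

\end{document}
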